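# Bounded Variance for Infinitely Sharpened Local Polynomial Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated data sharpening gives the local linear derivative estimator a bias of order $O(h^{2l+2})$ after $l$ steps. This paper asks whether the iteration ever has to be stopped. For the regression mean it must be: it diverges for the uniform and Epanechnikov kernels. For derivatives the answer is different. For every symmetric beta kernel, including these two, the variance is bounded uniformly in $l$, and the iteration converges to an estimator with no bias on a whole band of frequencies. For the Gaussian kernel the variance grows like $(\log l)^{3/2}$. We prove that the sharpening coefficients of any Lee–Yang kernel form a Hausdorff moment sequence, and we determine exactly which of these kernels have bounded variance. Finite-sample bounds, uniform in the number of steps, are given for equally spaced designs.

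## 1. Introduction

Local linear fitting is a common way to estimate a regression function and its slope, and data sharpening lowers its bias by modifying the data before the fit (Choi, Hall and Rousson, 2000). Chen, Braun and Shi (2025) iterated this idea for the regression mean. Chang and Braun (2026) iterated it for the first derivative. Their $l$th step adds an $l$-fold residual, multiplied by a coefficient $\alpha_l$ that depends on the kernel. They showed that $\alpha_l=1$ for the Gaussian kernel and computed three coefficients for four other kernels. They discussed the variance for fixed $l$ only.

For the regression mean, repeated residual correction is $L_2$ boosting, and its long-run behaviour is well studied (Bühlmann and Yu, 2003). A fixed number of steps preserves the order of the variance (Park, Lee and Ha, 2009). For Nadaraya–Watson smoothers, the iteration is stable for positive definite kernels such as the Gaussian (Di Marzio and Taylor, 2008). It diverges for the uniform and Epanechnikov kernels (Cornillon, Hengartner and Matzner-Løber, 2008). Even the Gaussian iteration ends by interpolating the data, so a stopping rule is needed in either case.

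Derivative sharpening uses powers of the same residual operator, and one might expect the same conclusions. However, its coefficients are not all equal to one. They are chosen only to cancel Taylor terms, but for the usual compactly supported kernels they turn out to decay at exactly the geometric rate at which the residuals can grow. We prove the following.

1. Among Lee–Yang kernels, a class that contains all five kernels of Chang and Braun, there is an explicit necessary and sufficient condition for the variance to be bounded in $l$ (Theorem 3.5). The Gaussian kernel fails it.
2. Every symmetric beta kernel satisfies it. We identify the limiting estimator and bound its variance in closed form (Theorem 3.7). For these kernels the variance is bounded for derivatives of every order, and only the mean is unstable (Proposition 3.8).
3. The variance bound holds for the estimator computed from equally spaced data (Theorems 4.2 and 4.4).

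Some related constructions should be mentioned. Polynomials in a fixed filter were used by Kaiser and Hamming (1977), and maximally flat differentiators were designed by Selesnick (2002). If the kernel is replaced by the two-point law on $\pm1$, sharpening produces the classical central differences, whose limit is spectral differentiation (Fornberg, 1996). Estimators with no bias on a frequency band can be built directly from flat-top or sinc kernels (McMurry and Politis, 2004; Glad, Hjort and Ushakov, 2026). What is new here is that repeated local linear fitting at one bandwidth converges to such an estimator, although the powers of its residual operator grow exponentially.

## 2. Background

### 2.1 Sharpened Derivative Estimation

Throughout, $K$ is a symmetric probability density with a finite exponential moment and $\int u^2K(u)^2du<\infty$. Let $\mu_j$ be its $j$th moment. For a regression function $g$, the interior local linear estimators of $g$ and $g'$ have the expectation operators
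$$
L_0[g](x)=\int K(u)g(x+hu)\,du,\qquad L_1[g](x)=\frac1{\mu_2h}\int uK(u)g(x+hu)\,du .
$$
Put $R=I-L_0$ and $A_l(\zeta)=\sum_{j=0}^l\alpha_j\zeta^j$, with $\alpha_0=1$. The order-$l$ sharpened operator is $L_1A_l(R)$. The coefficients are the unique numbers for which
$$
L_1A_l(R)g-g'=O(h^{2l+2})
$$
for every $l$ and all smooth $g$ with bounded derivatives. The estimator $\hat g_l'$ applies the same formula to the responses, with local linear fits in place of $L_0$ and $L_1$.

### 2.2 Frequency Response and Variance

Let $\phi(t)=\int e^{itu}K(u)\,du$ and $z(t)=1-\phi(t)$. Then $z$ is even, nonnegative and real analytic, $z(t)\to1$ as $|t|\to\infty$, and $\phi'\in L^2$.

With $t=h\omega$, the operator $R$ multiplies $e^{i\omega x}$ by $z(t)$. The operator $L_1A_l(R)$ multiplies it by $iH_l(t)/h$, where
$$
H_l(t)=-\mu_2^{-1}\phi'(t)\,A_l(z(t)). \tag{1}
$$
Exact differentiation has response $t$, and the coefficients are characterised by $H_l(t)=t+O(t^{2l+3})$.

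For equally spaced data with spacing $1/n$ and error variance $\sigma^2$, the asymptotic variance of $\hat g_l'$ is $\sigma^2V_l/(nh^3)$. Here $V_l$ is the squared $L^2$ norm of the equivalent kernel, so
$$
V_l=\frac1{2\pi}\int H_l(t)^2\,dt. \tag{2}
$$

Following the terminology associated with Newman (1975), we call $K$ a *Lee–Yang kernel* if
$$
\phi(t)=e^{-at^2}\prod_k\left(1-t^2/\lambda_k^2\right),\qquad a\ge0,\quad\lambda_k>0,\quad\sum_k\lambda_k^{-2}<\infty. \tag{3}
$$
The empty product gives the Gaussian kernels.

We use the following result (Liu and Pego, 2016, Theorem 1). A real sequence is the moment sequence of a finite positive measure on $[0,1]$ if and only if its generating function extends analytically to $\mathbb C\setminus[1,\infty)$, is nonnegative on $(-\infty,1)$, and has nonnegative imaginary part in the upper half-plane.

## 3. Infinitely Iterated Data Sharpening for Derivative Estimation

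### 3.1 General framework

Write $z(t)=P(s)$ with $s=\mu_2t^2/2$. Then $P(s)=s+O(s^2)$ has an analytic inverse $S$ near zero. Let $A(\zeta)=\sum_{l\ge0}\alpha_l\zeta^l$, and let $\rho$ be its radius of convergence.

**Lemma 3.1.** *We have $A=S'$, and $H_l(t)=t\{1-\alpha_{l+1}s^{l+1}+O(s^{l+2})\}$.*

*Proof.* Equation (1) reads $H_l(t)=tP'(s)A_l(P(s))$. The coefficients are therefore determined by the power series identity $P'(s)A(P(s))=1$, whose solution is $A=S'$. Truncating $A$ in this identity gives the expansion. ∎

The spectrum of $R$ on $L^2(\mathbb R)$ is $[0,M]$, where $M=\sup_tz(t)$. The next lemma shows that this spectrum never lies strictly inside the disc of convergence of $A$. Bounded variance is possible only in the borderline case $\rho=M$.

**Lemma 3.2.** *For every kernel, $\rho\le M$ and $\limsup_lV_l^{1/(2l)}=M/\rho$.*

*Proof.* If $\rho>M$, the identity $S(z(t))=\mu_2t^2/2$ extends by analyticity to all real $t$. This is impossible because its left side is bounded.

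The bound $\|H_l\|_2\le\|H_0\|_2\sum_{j\le l}|\alpha_j|M^j$ now shows that the upper limit is at most $M/\rho$. For the reverse inequality, note that
$$
\|H_l\|_2+\|H_{l-1}\|_2\ge|\alpha_l|\,\|H_0z^l\|_2 ,
$$
and that $\|H_0z^l\|_2^{1/l}\to M$ because $H_0\ne0$ almost everywhere. ∎

To treat the borderline case we need the signs of the coefficients. The continuation of inverse functions used below is classical; see Eremenko and Yuditskii (2012), Pedersen (2015), and Section 5 of Liu and Pego (2016).

**Lemma 3.3.** *For a Lee–Yang kernel there is a probability measure $\nu$ on $[0,1]$ such that $\alpha_l=\int w^l\,d\nu(w)$ for all $l$. In particular, $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$.*

*Proof.* By (3), $1-P$ is a locally uniform limit of polynomials
$$
\prod_{k=1}^d(1-s/s_k),\qquad d\ge2,\quad0<s_1<\dots<s_d,\quad\sum_k1/s_k=1 .
$$
Each $\alpha_l$ is a polynomial in finitely many Taylor coefficients of $P$, and moment sequences on $[0,1]$ are closed under termwise limits. We may therefore assume that $1-P$ is such a polynomial. By Rolle's theorem,
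$$
P'(s)=\prod_{k=1}^{d-1}(1-s/c_k),\qquad s_k<c_k<s_{k+1}.
$$

All critical values of $P$ are real, so $S$ continues analytically to the upper and lower half-planes. Also, $P$ maps $(-\infty,s_1)$ onto $(-\infty,1)$ with $P'>0$. Hence $S$ is analytic on $\mathbb C\setminus[1,\infty)$, and $A>0$ on $(-\infty,1)$. Since $P(S(\zeta))=\zeta$, the function $S$ takes no real value in the upper half-plane. As $S'(0)=1$, it maps that half-plane into itself.

For $\operatorname{Im}s>0$ and $c>0$, put $\theta(s,c)=-\operatorname{Arg}(1-s/c)$. This angle lies in $(0,\pi)$ and decreases in $c$. For $\operatorname{Im}\zeta>0$,
$$
\sum_{k=1}^d\theta(S(\zeta),s_k)=-\operatorname{Arg}(1-\zeta)<\pi .
$$
Indeed, the two sides of the equality are continuous, agree modulo $2\pi$, and tend to zero as $\zeta\to0$.

It follows that $A(\zeta)=1/P'(S(\zeta))$ has argument
$$
\sum_{k=1}^{d-1}\theta(S(\zeta),c_k)\in(0,\pi).
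$$
The theorem of Liu and Pego completes the proof. ∎

**Lemma 3.4.** *Let $K$ be a non-Gaussian Lee–Yang kernel. Then $\phi'$ has a least positive zero $t_*$, and $\phi(t_*)\le0$. Moreover,*
$$
\rho=1-\phi(t_*),\qquad\alpha_{l+1}\le\alpha_l/\rho,\qquad\alpha_l^{1/l}\to1/\rho,
$$
*and*
$$
A(z(t))=\frac{\mu_2t}{|\phi'(t)|},\qquad0<t<t_*. \tag{4}
$$

*Proof.* By (3), $\phi$ has a first positive zero, and $\phi'<0$ between the origin and that zero. Since $\phi$ vanishes at infinity, Rolle's theorem gives $t_*$, and $\phi(t_*)\le0$.

The inverse $S$ continues analytically along $[0,z(t_*))$, and $S'\to\infty$ at the right endpoint. The coefficients of $A$ are nonnegative, so Pringsheim's theorem gives $\rho=z(t_*)$. Equation (4) is then the identity $A(P(s))P'(s)=1$.

Finally, $\alpha_l^{1/l}$ tends to the largest point in the support of $\nu$. That point must be $1/\rho$, which also gives $\alpha_{l+1}\le\alpha_l/\rho$. ∎

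These lemmas lead to a complete classification.

**Theorem 3.5.** *For a Lee–Yang kernel, $V_l$ increases to a limit $V_\infty\le\infty$.*

*(i) For the standard Gaussian kernel, $V_l\sim(2\log l)^{3/2}/(3\pi)$.*

*For a non-Gaussian kernel, exactly one of the following cases applies.*

*(ii) If $\inf\phi<\phi(t_*)$, the variance grows exponentially:*
$$
V_l^{1/(2l)}\to\frac{1-\inf\phi}{1-\phi(t_*)}>1 .
$$

*(iii) If $\inf\phi=\phi(t_*)<0$, then $V_\infty<\infty$.*

*(iv) If $\inf\phi=\phi(t_*)=0$ and the zero $t_*$ has multiplicity $q$, then $V_\infty<\infty$ if and only if $\int\{(\phi^{1/q})'\}^2dt<\infty$.*

*Proof.* Since $\alpha_l\ge0$ and $z\ge0$, the value $|H_l(t)|$ is nondecreasing in $l$ for each $t$. Hence so is $V_l$.

In case (i), $P(s)=1-e^{-s}$ and $A(\zeta)=1/(1-\zeta)$, so
$$
H_l(t)=t\{1-(1-e^{-t^2/2})^{l+1}\}.
$$
Substitute $t=v\sqrt{2\log(l+1)}$ in (2). The factor in braces tends to $1$ for $|v|<1$ and to $0$ for $|v|>1$. For $l\ge1$ it is at most $\min(1,2^{1-v^2})$. Dominated convergence gives (i).

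Case (ii) follows from Lemmas 3.2 and 3.4 and the inequality $|H_l|\ge\alpha_l|H_0|z^l$.

In the other two cases, $z\le\rho$, with equality only on a discrete set. By monotone convergence,
$$
V_\infty=\frac1{2\pi\mu_2^2}\int\phi'(t)^2A(z(t))^2\,dt. \tag{5}
$$
Let $q$ be the order to which $\rho-z(t)$ vanishes at $t_*$. By (4), $A(\zeta)$ lies between two positive multiples of $(\rho-\zeta)^{1/q-1}$ on $[0,\rho)$. In case (iv) we have $\rho-z=\phi$, and the criterion follows.

In case (iii), (3) shows that $(\phi'/\phi)'<0$ wherever $\phi\ne0$. At $t_*$ this gives $\phi''(t_*)>0$, so $q=2$. Since $|\phi''|\le\mu_2$, for all real $t$ and $v$ we have
$$
0\le\phi(t+v)-\phi(t_*)\le\rho-z(t)+v\phi'(t)+\mu_2v^2/2 .
$$
Minimising over $v$ gives Glaeser's inequality $\phi'(t)^2\le2\mu_2\{\rho-z(t)\}$. The integrand in (5) is therefore bounded. Since $z(t)\to1<\rho$, it is also at most a constant times $\phi'(t)^2$ for large $|t|$. Hence it is integrable. ∎

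**Example 3.6 (Spline kernels).** The $q$-fold convolution of the uniform kernel has $\phi(t)=(\sin t/t)^q$, and $t_*=\pi$ for $q\ge2$. For even $q$, case (iv) applies with $\phi^{1/q}=|\sin t/t|$, so the variance is bounded. This includes the triangular kernel. For odd $q\ge3$, case (ii) applies and the variance grows exponentially. Thus compact support and log-concavity do not suffice for stability.

### 3.2 The symmetric beta kernel case

Let $K_p(u)\propto(1-u^2)^p$ on $[-1,1]$, where $p\ge0$. The values $p=0,1,2,3$ give the uniform, Epanechnikov, biweight and triweight kernels. Write $j_{\beta,k}$ for the $k$th positive zero of the Bessel function $J_\beta$.

The characteristic function $\phi_p$ is a multiple of $t^{-p-1/2}J_{p+1/2}(t)$. The following facts are standard (Watson, 1944):
$$
\phi_p(t)=\prod_k\left(1-\frac{t^2}{j_{p+1/2,k}^2}\right),\qquad\phi_p'=-\frac{t\,\phi_{p+1}}{2p+3},\qquad\phi_p''+\frac{2p+2}t\phi_p'+\phi_p=0. \tag{6}
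$$
In addition, $\phi_p$ and $\phi_p'$ are $O(|t|^{-p-1})$, and $j_{\beta,1}$ exceeds $\beta$ and increases with $\beta$. Thus $K_p$ is a Lee–Yang kernel with $t_*=j_{p+3/2,1}$.

**Theorem 3.7.** *Let $K=K_p$. The only global minimisers of $\phi$ are $\pm t_*$, and $\phi(t_*)<0$. For $t\ge0$, let $\tau(t)$ be the point of $[0,t_*]$ with $\phi(\tau(t))=\phi(t)$.*

*(a) For all $l$ and $t$, we have $|H_l(t)|\le\min(|t|,t_*)$. In particular, $L_1A_l(R)$ has norm at most $t_*/h$ on $L^2(\mathbb R)$.*

*(b) The functions $H_l$ converge pointwise and in $L^2$ to an odd function $H_\infty$, with $H_\infty(t)=\tau(t)\tau'(t)$ for positive $t\ne t_*$. On $(-t_*,t_*)$ the limit equals $t$, and*
$$
0\le1-\frac{H_l(t)}t\le\left(\frac{z(t)}\rho\right)^{l+1},\qquad0<|t|<t_* .
$$

*(c) The limiting variance constant satisfies*
$$
\frac{t_*^3}{3\pi}<V_\infty\le\frac{t_*^3}{3\pi}+\frac{t_*^3+2(p+1)^2t_*}{\pi(2p+1)} .
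$$

*Proof.* We use Sonin's energy function $U=\phi^2+\phi'^2$. Put $\gamma=2p+2$. By (6), $U'=-2\gamma\phi'^2/t$, so $U$ is positive and strictly decreasing on $(0,\infty)$. Hence $m=-\phi(t_*)$ is positive, and $\phi(t)^2\le U(t)<m^2$ for $t>t_*$. This proves the first assertion, so case (iii) of Theorem 3.5 applies.

By (4), for positive $t\ne t_*$,
$$
H_l(t)\to\frac{\tau(t)\phi'(t)}{\phi'(\tau(t))}=\tau(t)\tau'(t),
$$
while $H_l(t_*)=0$. Since $|H_l|\le|H_\infty|\in L^2$, the convergence also holds in $L^2$. For $0<|t|<t_*$,
$$
1-\frac{H_l(t)}t=\frac1{A(z)}\sum_{j\ge0}\alpha_{j+l+1}z^{j+l+1}.
$$
Since $0\le\alpha_{j+l+1}\le\rho^{-l-1}\alpha_j$, part (b) follows.

For $t>t_*$ we have $U(\tau(t))\ge m^2>U(t)$. Therefore
$$
\tau'(t)^2=\frac{U(t)-\phi(t)^2}{U(\tau(t))-\phi(t)^2}\le\frac{U(t)-\phi(t)^2}{m^2-\phi(t)^2}\le\frac{U(t)}{m^2}<1. \tag{7}
$$
Thus $|H_\infty|\le t_*$ outside the band, which proves (a).

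The band $(-t_*,t_*)$ contributes $t_*^3/(3\pi)$ to $V_\infty$. By (7), the remaining contribution is positive and at most $t_*^2I_1/(\pi m^2)$, where $I_1=\int_{t_*}^\infty U\,dt$. To bound $I_1$, put $I_2=\int_{t_*}^\infty\phi'^2dt$ and integrate the identities
$$
(tU)'=U-2\gamma\phi'^2,\qquad(\phi\phi')'=2\phi'^2-U-\gamma\phi\phi'/t
$$
over $(t_*,\infty)$. After one integration by parts, they give
$$
2\gamma I_2=I_1+t_*m^2,\qquad I_1=2I_2+\frac{\gamma m^2}{2t_*}-\frac\gamma2\int_{t_*}^\infty\frac{\phi^2}{t^2}\,dt .
$$
Dropping the last term and eliminating $I_2$ yields $(\gamma-1)I_1\le m^2\{t_*+\gamma^2/(2t_*)\}$. This proves (c). ∎

Table 1 evaluates these formulas, with the bounds rounded outwards.

**Table 1.** Limiting behaviour for five common kernels.

| Kernel | $t_*$ | $\rho$ | $V_0$ | $V_\infty$ |
|---|---|---|---|---|
| Gaussian | none | 1 | 0.141 | $\infty$ |
| Uniform | 4.493 | 1.217 | 1.500 | between 9.6 and 41.4 |
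| Epanechnikov | 5.763 | 1.086 | 2.143 | between 20.3 and 45.6 |
| Biweight | 6.988 | 1.041 | 3.182 | between 36.2 and 66.0 |
| Triweight | 8.183 | 1.022 | 4.406 | between 58.1 and 95.0 |

The next result shows that the instability of these kernels is confined to the mean. For an integer $r\ge0$, estimate $g^{(r)}$ by a local polynomial of degree $r$ with kernel $K_p$. Its equivalent kernel is a multiple of $K_p$ times the $r$th orthogonal polynomial for that weight. By Rodrigues' formula, this is a multiple of $K_{p+r}^{(r)}$, so the estimator has multiplier $(i\omega)^r\phi_{p+r}(h\omega)$.

Sharpen with the same operator $R$, choosing coefficients so that $\phi_{p+r}(t)A_l^{(r)}(z(t))=1+O(t^{2l+2})$. The variance constant is
$$
V_l^{(r)}=\frac1{2\pi}\int t^{2r}\phi_{p+r}(t)^2A_l^{(r)}(z(t))^2\,dt .
$$

**Proposition 3.8.** *The sequence $V_l^{(r)}$ is bounded for every $r\ge1$ and grows exponentially for $r=0$.*

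*Proof.* For $r=0$ all coefficients equal one, and $z>1$ near $t_*$. This is the familiar divergence of boosting. The case $r=1$ is Theorem 3.7. For $r\ge2$, (6) gives
$$
A^{(r)}(\zeta)=\prod_k\left\{1-\frac{2S(\zeta)}{\mu_2j_{p+r+1/2,k}^2}\right\}^{-1}.
$$
The series $S$ has nonnegative coefficients, and $2S(\rho)/\mu_2=t_*^2<j_{p+r+1/2,1}^2$. Hence $A^{(r)}$ has nonnegative coefficients and converges at $\rho$ to $1/\phi_{p+r}(t_*)$. Since $0\le z\le\rho$, we obtain $V_l^{(r)}\le V_0^{(r)}/\phi_{p+r}(t_*)^2$. ∎

### 3.3 Implications for the choice of kernel

By (2), any convolution estimator that is exact on $(-t_*,t_*)$ has variance constant at least $t_*^3/(3\pi)$. Since $t_*>p+1$, Theorem 3.7(c) shows that infinite sharpening is within a factor $1+9/(2p+1)$ of this optimum.

The excess comes from frequencies outside the band. Because $\phi''(t_*)>0$, we have $\tau'(t)\to-1$ as $t\downarrow t_*$. Thus the limit differentiates a sinusoid just below the cutoff exactly, but gives the wrong sign just above it. The bandwidth still has to be chosen.

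The growth of the Gaussian variance cannot be removed by retuning the bandwidth. By Lemma 3.1, the leading bias has magnitude $B_lh^{2l+2}|g^{(2l+3)}(x)|$, where $B_l=\alpha_{l+1}(\mu_2/2)^{l+1}$. For fixed $l$, the asymptotic mean squared error at the best bandwidth depends on the kernel through the factor
$$
C_l(K)=V_l^{(4l+4)/(4l+7)}B_l^{6/(4l+7)}.
$$
For a beta kernel, $C_l(K)\to V_\infty\{\mu_2/(2\rho)\}^{3/2}<\infty$. For the Gaussian kernel, $C_l(K)\sim(\log l)^{3/2}/(3\pi)$. The efficiency of the Gaussian kernel relative to any beta kernel therefore tends to zero, although slowly.

## 4. Finite-Sample Analysis

Since $\rho=M$ is a borderline condition, discretisation could in principle destroy the stability. We now bound its effect. In this section $K=K_p$, and the constants $C$ and $N_0$ depend only on $p$.

### 4.1 Equally spaced design

Let $Y_i=g(i/n)+\varepsilon_i$ for $0\le i\le n$, with uncorrelated errors of mean zero and variance $\sigma^2$. Put $N=nh$. Let $Q_N$ be the probability law with mass proportional to $K(j/N)$ at $j/N$, $j\in\mathbb Z$. Write $\phi_N=1-z_N$ for its characteristic function and $\mu_{2,N}$ for its variance.

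Let $D$ be the set of design points at distance at least $(l+1)h$ from both endpoints. For $x\in D$, every fit that enters $\hat g_l'(x)$ has a symmetric window. Hence $\hat g_l'(x)=\sum_jw_jY_{nx+j}$, where
$$
\sum_jw_je^{itj/N}=\frac ihH_{l,N}(t),\qquad H_{l,N}=-\mu_{2,N}^{-1}\,\phi_N'\,A_l(z_N). \tag{8}
$$

**Lemma 4.1.** *For $N\ge N_0$, $|t|\le\pi N$ and $k=0,1,2$, we have $|\phi_N^{(k)}(t)-\phi^{(k)}(t)|\le C/N$.*

*Proof.* For a bounded interval $J$, let $J'$ be the union of the cells of length $1/N$ centred at the points $j/N\in J$. The symmetric difference of $J$ and $J'$ has length at most $1/N$. With $v=t/(2N)$,
$$
\frac1N\sum_{j/N\in J}e^{itj/N}=\frac v{\sin v}\int_{J'}e^{itu}du .
$$
Here $|v/\sin v-1|\le|v|$, and the integral has modulus at most $2/|t|$. The left side therefore differs from $\int_Je^{itu}du$ by at most $2/N$.

The function $K$, and the restrictions of $|u|K(u)$ and $u^2K(u)$ to either half-line, are bounded and have intervals as superlevel sets. Integrating over the levels gives
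$$
\frac1N\sum_j(j/N)^kK(j/N)e^{itj/N}=\int u^kK(u)e^{itu}du+O(1/N).
$$
It remains to divide by the normalising constant, which is the case $k=t=0$. ∎

Let $W^\beta$ be the $L^2$ Sobolev space of order $\beta$ on $\mathbb R$, and let $\mathcal Fg$ be the Fourier transform of $g$.

**Theorem 4.2.** *Suppose $N\ge N_0$ and $l+1\le N$. Then, for $x\in D$,*
$$
\left|\operatorname{Var}\hat g_l'(x)-\frac{\sigma^2V_l}{nh^3}\right|\le\frac{C\sigma^2}{nh^3}\left(\frac{l+1}N+\frac1{\sqrt N}\right). \tag{9}
$$
*If $g\in W^2$, then also*
$$
\frac1n\sum_{x\in D}\{\mathbb E\hat g_l'(x)-g'(x)\}^2\le C\int\omega^2\min(1,|h\omega|)^{4l+4}|\mathcal Fg(\omega)|^2d\omega+C\frac{(l+1)^2}{N^2}\|g\|_{W^2}^2. \tag{10}
$$

*Proof.* The coefficients are nonnegative and nonincreasing, so $0\le A_l'\le lA_l$ on $[0,\infty)$. For $|t|\le\pi N$, Lemma 4.1 and $l\le N$ therefore give
$$
|A_l(z_N)/A_l(z)-1|\le Cl/N .
$$
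The same lemma, with $\phi_N'(0)=\phi'(0)=0$, gives $|H_{0,N}-H_0|\le C\min(1,|t|)/N$. Consequently,
$$
|H_{l,N}-H_l|\le\frac CN\{l\,|H_l|+\min(1,|t|)A_l(z)\},\qquad|t|\le\pi N. \tag{11}
$$

By Lemma 3.4 and $z\le\rho$, we have $A_l(z(t))\le l+1$ everywhere. For $|t|\ge t_*+1$, the function $z$ stays away from $\rho$, so $A_l(z(t))\le C$ and $|H_l(t)|\le C/|t|$. Using $\sup_l\|H_l\|_2<\infty$, we obtain
$$
\|H_{l,N}-H_l\|_{L^2(-\pi N,\pi N)}\le\frac{C(l+1+\sqrt N)}N,\qquad\int_{|t|>\pi N}H_l^2\,dt\le\frac CN .
$$
Parseval's identity and (8) give $\sum_jw_j^2=(2\pi nh^3)^{-1}\int_{-\pi N}^{\pi N}H_{l,N}^2\,dt$. This proves (9).

For the bias, (11) and Theorem 3.7(a) show that $|H_{l,N}|\le C$ on one period, and hence on $\mathbb R$. They also show that
$$
|H_{l,N}(t)-H_l(t)|\le C|t|(l+1)/N
$$
for $|t|\le\pi N$. This extends to all $t$, since both functions are uniformly bounded. Since $t_*>1$ and $z(t)/\rho\le t^2$, Theorem 3.7 also gives
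$$
|H_l(t)-t|\le2|t|\min(1,|t|)^{2l+2}.
$$

The function $b(x)=\sum_jw_jg(x+j/n)-g'(x)$ has Fourier transform $ih^{-1}\{H_{l,N}(h\omega)-h\omega\}\mathcal Fg(\omega)$. Thus $\|b\|_2^2$ is bounded by the right side of (10), and $\|b'\|_2\le C\|g''\|_2$. The result follows from the elementary inequality
$$
\frac1n\sum_ib(i/n)^2\le2\|b\|_2^2+2n^{-2}\|b'\|_2^2
$$
and the fact that $N\le n$ whenever $D$ is nonempty. ∎

**Corollary 4.3.** *Fix $d\in(0,1/2)$, and average the mean squared error of $\hat g_l'$ over the design points in $[d,1-d]$.*

*(a) Let $g\in W^\beta$ with $\beta\ge2$, and let $h=n^{-1/(2\beta+1)}$. The average is $O(n^{-2(\beta-1)/(2\beta+1)})$, uniformly over all $l$ with $2l+3\ge\beta$ and $(l+1)h\le d$.*

*(b) Suppose $\int e^{2\eta|\omega|}|\mathcal Fg|^2d\omega<\infty$ for some $\eta>0$. Let $h=c/\log n$ with $c>0$ small enough, and let $l+1=\lfloor d/h\rfloor$. The average is $O((\log n)^3/n)$.*

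*Proof.* In both cases $l+1\le1/h\le N$ for large $n$. The variance and the last term of (10) are then $O((nh^3)^{-1})$. In (a), the integral in (10) is $O(h^{2\beta-2})$. In (b), splitting it at $|h\omega|=1/2$ bounds it by a multiple of $2^{-4(l+1)}+e^{-\eta/(2h)}$. This is $O(1/n)$ for small $c$. ∎

The rate in (a) is the classical optimal rate for a first derivative (Stone, 1982). No rate is lost by taking as many steps as the boundary permits.

### 4.2 Sharpening without stopping

Theorem 4.2 limits $l$ for two reasons: the windows eventually reach the boundary, and the coefficients belong to $K$ rather than $Q_N$. Once both are removed, there is no restriction on $l$.

**Theorem 4.4.** *Take $n$ equally spaced points on the circle $\mathbb R/\mathbb Z$, with $h<1/2$ and $N=nh\ge N_0$. Compute the sharpening coefficients from the moments of $Q_N$. Then, at the design points, $\hat g_l'$ converges as $l\to\infty$ for every data vector, and*
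$$
\sup_{0\le l\le\infty}\operatorname{Var}\hat g_l'(x)\le\frac{C\sigma^2}{nh^3}.
$$
*There are numbers $t_N\to t_*$ such that $\hat g_\infty'$ is exactly unbiased whenever $g$ is a trigonometric polynomial of degree less than $t_N/(2\pi h)$.*

*Proof.* Let $\tilde H_{l,N}$ be the function in (8) with the new coefficients. The estimator is given by a circulant matrix with eigenvalues $i\tilde H_{l,N}(2\pi kh)/h$, for $-n/2<k\le n/2$.

By Lemma 4.1, Lemma A.1 of the appendix applies with $J_N=[-\pi N,\pi N]$, and $|\phi_N'(t)|\le C/(1+|t|)$ on that interval. Hence $\tilde H_{l,N}$ converges there as $l\to\infty$, and $|\tilde H_{l,N}(t)|\le C/(1+|t|)$. The matrices therefore converge, and
$$
\operatorname{Var}\hat g_l'(x)=\frac{\sigma^2}{nh^2}\sum_k\tilde H_{l,N}(2\pi kh)^2\le\frac{C\sigma^2}{nh^3}.
$$

Take $t_N$ and $\rho_N$ from Lemma A.1. On $(-t_N,t_N)$ we have $0\le z_N<\rho_N$, so the limiting response is real analytic there. It equals $t$ near zero by Lemma 3.1, whose proof does not require a density. It therefore equals $t$ throughout that interval. ∎

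## 5. Conclusion and Future Directions

With the uniform, Epanechnikov, biweight or triweight kernel, derivative sharpening has bounded variance and a flat-top limit. The same kernels make iterated correction of the mean diverge. The Gaussian kernel has the simplest coefficients, but it is the only one of these five whose variance is unbounded for the derivative.

The finite-sample results concern equally spaced designs, either in the interior of an interval or on a circle. Irregular designs, and iterations long enough to reach the boundary, are not covered. For kernels outside the Lee–Yang class, Lemma 3.2 gives the exponential growth rate, and Corollary A.2 gives stability near each beta kernel. A full classification of those kernels remains open.

## References

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98, 324–339.

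Chang, F. and Braun, W. J. (2026). Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

Chen, H., Braun, W. J. and Shi, X. (2025). Iterated data sharpening. *J. Comput. Graph. Statist.* 34.

Choi, E., Hall, P. and Rousson, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *Ann. Statist.* 28, 1339–1355.

Cornillon, P.-A., Hengartner, N. and Matzner-Løber, E. (2008). Recursive bias estimation and $L_2$ boosting. arXiv:0801.4629.

Di Marzio, M. and Taylor, C. C. (2008). On boosting kernel regression. *J. Statist. Plann. Inference* 138, 2483–2498.

Eremenko, A. and Yuditskii, P. (2012). Comb functions. *Contemp. Math.* 578, 99–118.

Fornberg, B. (1996). *A Practical Guide to Pseudospectral Methods.* Cambridge University Press.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2026). Density estimation using the sinc kernel. arXiv:2605.07967.

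Kaiser, J. F. and Hamming, R. W. (1977). Sharpening the response of a symmetric nonrecursive filter by multiple use of the same filter. *IEEE Trans. Acoust. Speech Signal Process.* 25, 415–422.

Liu, J.-G. and Pego, R. L. (2016). On generating functions of Hausdorff moment sequences. *Trans. Amer. Math. Soc.* 368. arXiv:1401.8052.

McMurry, T. L. and Politis, D. N. (2004). Nonparametric regression with infinite order flat-top kernels. *J. Nonparametr. Stat.* 16, 549–562.

Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* 41, 1–9.

Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* 15, 599–613.

Pedersen, H. L. (2015). Inverses of gamma functions. *Constr. Approx.* 41. arXiv:1309.2167.

Selesnick, I. W. (2002). Maximally flat lowpass digital differentiators. *IEEE Trans. Circuits Syst. II* 49, 219–223.

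Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

## Appendix A. Additional Proofs

### A.1 Stability under perturbation of the kernel

A perturbed kernel need not satisfy (3), so Lemma 3.3 is not available for it. We bound its coefficients by a contour integral instead.

**Lemma A.1.** *Let $K=K_p$, and let $Q_N$ be any symmetric probability laws on $[-1,1]$ that converge weakly to $K$ as $N\to\infty$. Let $\phi_N=1-z_N$ be their characteristic functions and $\alpha_{l,N}$ their sharpening coefficients. The following hold for large $N$, with $C$ independent of $l$ and $N$.*

*(a) There are critical points $t_N\to t_*$ of $z_N$ such that $z_N'>0$ on $(0,t_N)$. With $\rho_N=z_N(t_N)$,*
$$
|\alpha_{l,N}|\le C\rho_N^{-l}(l+1)^{-1/2}.
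$$

*(b) If $J_N\subset\mathbb R$ and $\sup_{J_N}|\phi_N-\phi|\to0$, then*
$$
\sum_{l\ge0}|\alpha_{l,N}|\,z_N(t)^l\,|\phi_N'(t)|\le C\{\mathbf 1(|t|\le t_*+1)+|\phi_N'(t)|\},\qquad t\in J_N .
$$

*Proof.* Define $P_N$ from $Q_N$ as $P$ was defined from $K$. These entire functions converge to $P$ locally uniformly. At $s_*=\mu_2t_*^2/2$ we have $P'(s_*)=0$ and $P''(s_*)<0$, and $P'>0$ on $[0,s_*)$. Hence the least positive zero $s_N$ of $P_N'$ tends to $s_*$. Define $t_N$ by $s_N=\mu_{2,N}t_N^2/2$.

By Lemmas 3.3 and 3.4, $S$ is analytic on $\mathbb C\setminus[\rho,\infty)$. The function $\Sigma(w)=S(\rho-w^2)$ is therefore analytic for $\operatorname{Re}w>0$, and
$$
P(\Sigma(w))=\rho-w^2 .
$$
Near $s_*$, write $\rho-P(s)=\chi(s)^2$ with $\chi$ analytic and $\chi'(s_*)<0$. Then $\Sigma=\chi^{-1}$ for small $w>0$, so $\Sigma$ extends analytically to a disc $|w|<2\epsilon$.

Consider the bounded domain
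$$
\Omega=\{w:\operatorname{Re}w>0,\ |\rho-w^2|<\rho+\epsilon^2\}.
$$
The function $\Sigma$ is analytic near its closure. Its boundary consists of the segment $[-i\epsilon,i\epsilon]$ and a smooth arc on which $|w|\ge\epsilon$. The modulus $|1-w^2/\rho|$ equals $1+|w|^2/\rho$ on the segment and $1+\epsilon^2/\rho$ on the arc. So there is $\kappa>0$ such that
$$
|1-w^2/\rho|\ge1+2\kappa|w|^2,\qquad w\in\partial\Omega .
$$

Put $\Sigma_N=\Sigma+s_N-s_*$ and $f_N=(P_N\circ\Sigma_N)/\rho_N$. The difference $f_N(w)-(1-w^2/\rho)$ tends to zero uniformly near $\overline\Omega$, and it vanishes to second order at $w=0$. By Schwarz's lemma near the origin, and uniform convergence elsewhere, its modulus is at most $\kappa|w|^2$ on $\overline\Omega$ for large $N$. Thus
$$
|f_N(w)|\ge1+\kappa|w|^2,\qquad w\in\partial\Omega,
$$
and by Rouché's theorem $f_N$ has exactly one zero in $\Omega$.

Since $\Sigma$ has a simple zero at $\sqrt\rho\in\Omega$, the function $\Sigma_N$ has a simple zero nearby. As $P_N(0)=0$, this is the zero of $f_N$. Lemma 3.1 and two changes of variable in the residue now give
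$$
\alpha_{l,N}=\operatorname*{Res}_{s=0}P_N(s)^{-l-1}=\frac{\rho_N^{-l-1}}{2\pi i}\oint_{\partial\Omega}f_N(w)^{-l-1}\Sigma'(w)\,dw .
$$
The integral over the arc decays geometrically in $l$. The integral over the segment has modulus at most
$$
C\int_{\mathbb R}\frac{dy}{1+(l+1)\kappa y^2}\le\frac C{\sqrt{l+1}} .
$$
This proves (a).

It follows from (a) that $\sum_l|\alpha_{l,N}|\zeta^l\le C(\rho_N-\zeta)^{-1/2}$ for $0\le\zeta<\rho_N$. Choose $\delta\in(0,1)$ such that $\phi''>0$ on $[t_*-\delta,t_*+\delta]$. For some $c>0$ and all large $N$, on that interval,
$$
\rho_N-z_N(t)\ge c(t-t_N)^2,\qquad|\phi_N'(t)|\le|t-t_N| .
$$
The series in (b) is therefore bounded there, and each of its terms vanishes at $t_N$. The same holds near $-t_*$.

Outside these two intervals, $\rho-z$ is bounded away from zero by Theorem 3.7. Hence so is $\rho_N-z_N$ on the rest of $J_N$, where the series is at most $C|\phi_N'(t)|$. ∎

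**Corollary A.2.** *For each $p\ge0$ there is $\eta>0$ such that every symmetric square-integrable density $\tilde K$ on $[-1,1]$ with $\|\tilde K-K_p\|_1<\eta$ has $\sup_lV_l<\infty$.*

*Proof.* Otherwise there is a sequence of such densities, each with unbounded variance, converging to $K_p$ in $L^1$. Their characteristic functions converge uniformly on $\mathbb R$. For large $N$, Lemma A.1(b) with $J_N=\mathbb R$ bounds all the responses of the $N$th density by a single square-integrable function. This is a contradiction. ∎
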